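\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}

\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inpr}[2]{\langle #1,#2\rangle}
\newcommand{\Cut}{\operatorname{Cut}}
\newcommand{\K}{\mathcal K}
\newcommand{\W}{\mathcal W_1}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Exact Wasserstein Mixing Rates for the Central Limit Theorem for Sample Fréchet Means of Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a central limit theorem for sample Fréchet means of Markov chains on an arbitrary complete Riemannian manifold, with no curvature bounds and no assumption on the support or the cut locus. Dependence is measured by a Wasserstein mixing rate. On every closed manifold, for invariant densities bounded away from zero and infinity, our condition on the rate is necessary and sufficient: when it fails, some chain with that rate and that invariant law has a sample mean which is not $\sqrt n$-consistent. On the sphere $\mathbb S^m$, for example, the rate $n^{-\beta}$ guarantees the central limit theorem exactly when $\beta>\frac12+\frac1{2m}$. We apply the results to contractive random dynamical systems with an arbitrary initial state.
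\end{abstract}

\section{Introduction}

Directions, rotations and shapes are often recorded over time, and the Fréchet mean is the usual intrinsic summary of their location. Its asymptotic theory must then account for dependence and for the cut locus, across which the logarithm map is discontinuous. The two interact, since Wasserstein mixing directly controls only Lipschitz functions of the observations.

For independent observations, the central limit theorem goes back to \citet{BP}. On compact manifolds, \citet{HLW} allowed the support to meet the cut locus and identified its contribution to the Hessian. \citet{Pal} gave a shorter proof by M-estimation, and \citet{Nak} obtained limit theorems on complete manifolds from the semiconcavity of the squared distance.

For Markov chains, \citet{Abu} proved two central limit theorems. His Theorem~3.1 assumes a central limit theorem for the gradients at the mean $\mu$, and that almost every squared distance function is $C^2$ on one fixed neighbourhood of $\mu$. On a sphere, this excludes every law whose support contains the antipode of $\mu$. His Theorem~3.6, which rests on \citet{Jin}, assumes a Wasserstein mixing rate $\alpha$ with $\sum\alpha(n)/\sqrt n<\infty$. It also requires two-sided curvature bounds and, unless the manifold is Hadamard, a chain confined to a small convex ball. The finite-sample bounds of \citet{RS} for dependent data need a similar confinement in positive curvature.

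This paper removes these geometric restrictions and determines the mixing rate that is then required. We assume that the invariant law has a finite second moment and a unique mean with invertible Hessian. Theorem~\ref{thm:mixing} gives asymptotic normality when $\sum\omega(\alpha(n))/\sqrt n<\infty$, where $\omega$ is a modulus attached to the invariant law. In the setting of Abuqrais's Theorem~3.6 we have $\omega(t)=O(t)$, so that theorem is a special case. For every compactly supported law $\omega(t)=O(t^{1/2})$, and in all cases $\omega(t)=O(t^{1/3})$.

Theorem~\ref{thm:exact} shows that the condition is exact on every closed manifold, for every density bounded away from zero and infinity. For $\alpha(n)=n^{-\beta}$, it reads $\beta>\frac12+\frac1{2m}$ on $\mathbb S^m$, $\beta>\frac34$ on complex projective spaces, and $\beta>1$ on flat tori and $SO(3)$. The condition $\sum\alpha(n)/\sqrt n<\infty$ is never sufficient for such laws.

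There are real-valued precedents. A square-root loss in passing from Lipschitz functions to indicators appears in \citet{DP}, and the optimality of projective criteria was studied by \citet{PU}, \citet{Vol} and \citet{Ded}. Our counterexample must meet further constraints, because the state space, the invariant law and the observable are all prescribed.

Section~2 collects background. Section~3 proves a theorem in a chart, then the sufficient mixing condition, and then its converse. Section~4 treats random dynamical systems.

\section{Preliminaries}

\subsection{Riemannian manifolds}

Riemannian manifolds are smooth, connected, complete, without boundary and of dimension $m\ge1$. A closed manifold is a compact one. We write $B_p(s)$ for the ball of radius $s$ about $p$. Geodesics are parametrised on $[0,1]$. If the minimal geodesic from $p$ to $x$ is unique, $\log_px$ denotes its initial velocity.

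The cut locus $\Cut(p)$ is closed and has zero volume. On the open set $\{(p,x):x\notin\Cut(p)\}$, both $\log_px$ and $d^2(p,x)$ are smooth, and the gradient of the latter in $p$ is $-2\log_px$. On a Hadamard manifold, each $\log_p$ is globally defined and $1$-Lipschitz.

The letters $c,C$ denote positive constants which may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$.

\subsection{Markov chains and Fréchet functions}

Let $(X_n)$ be a stationary ergodic sequence in a proper metric space $(M,d)$, with marginal law $\lambda$. Write $\lambda f=\int f\,d\lambda$ and $\lambda_nf=n^{-1}\sum_{k=1}^nf(X_k)$. The population and empirical Fréchet functions are
\[
\mathcal F(p)=\lambda\, d^2(p,\cdot),\qquad \mathcal F_n(p)=\lambda_n d^2(p,\cdot).
\]
We always assume that $\mathcal F$ is finite and has a unique minimiser $\mu$, and we put $\rho(x)=d(\mu,x)$. A sample Fréchet mean is any measurable $\mu_n$ with
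\begin{equation}\label{eq:near}
\mathcal F_n(\mu_n)\le\min\mathcal F_n+o_P(1/n).
\end{equation}
Then $\mu_n\to\mu$ in probability. Indeed, $\sqrt{\mathcal F_n}$ is $1$-Lipschitz, so the ergodic theorem gives $\mathcal F_n\to\mathcal F$ uniformly on compact sets, almost surely. Distant points are excluded by $\sqrt{\mathcal F_n(p)}\ge\rho(p)-\sqrt{\mathcal F_n(\mu)}$.

The Wasserstein distance $\W(\nu,\nu')$ is the minimum of $E\,d(X,Y)$ over pairs with $X\sim\nu$ and $Y\sim\nu'$. If $(X_n)$ is a Markov chain with kernel $\K$, set
\[
\tau(n)=\Big(\int\W(\delta_x\K^n,\lambda)^2\,\lambda(dx)\Big)^{1/2}.
\]
The hypothesis of \citet{Abu}, that $\W(\delta_x\K^n,\lambda)\le\Lambda(x)\alpha(n)$ with $\Lambda\in L^2(\lambda)$, implies $\tau(n)=O(\alpha(n))$.

We use two results on a stationary ergodic chain and a function $f\in L^2(\lambda)$ with $\lambda f=0$. Let $S_n(f)=\sum_{k=1}^nf(X_k)$. By \citet[Theorem~1]{PUW}, with a universal constant $C$,
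\begin{equation}\label{eq:PUW}
\norm{S_n(f)}_2\le C\sqrt n\Big(\norm f_2+\sum_{k=1}^n\frac{\norm{\K^kf}_2}{\sqrt k}\Big).
\end{equation}
By \citet{MW}, if $\sum_k\norm{\K^kf}_2/\sqrt k<\infty$, then $n^{-1}E[S_n(f)^2]$ has a finite limit $\sigma^2$ and $S_n(f)/\sqrt n\to N(0,\sigma^2)$ in distribution. Both results are usually stated with the sums $\sum_jj^{-3/2}\norm{\sum_{k\le j}\K^kf}_2$. The forms above follow by the triangle inequality.

\section{Central Limit Theorems}

Let $\phi$ be a chart with $\phi(\mu)=0$ whose image contains $\{\norm v\le r\}$. Put
\[
G(v;x)=d^2(\phi^{-1}(v),x),\qquad F=\mathcal F\circ\phi^{-1},\qquad F_n=\mathcal F_n\circ\phi^{-1}.
\]
Our nondegeneracy assumption is that, for an invertible symmetric matrix $H$,
\begin{equation}\label{eq:H}
F(v)=F(0)+Q(v)+o(\norm v^2),\qquad Q(v)=\tfrac12\inpr{Hv}{v}.
\end{equation}
As $\mu$ is a minimiser, $H$ is positive definite. When $G(\cdot;x)$ is differentiable at $0$, write
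\[
R_v(x)=G(v;x)-G(0;x)-\inpr{DG(0;x)}{v},\qquad Z_n=\frac1{\sqrt n}\sum_{k=1}^nDG(0;X_k).
\]

\subsection{Central limit theorem in a smooth chart}

The first theorem replaces second derivatives of $G$ by a one-sided condition. The remainder then needs to be controlled only along dyadic multiples of each fixed vector.

\begin{theorem}\label{thm:chart}
Let $(M,d)$ be a proper metric space carrying a compatible smooth manifold structure, and let $(X_n)$ be stationary and ergodic. Assume \eqref{eq:H} and the following.
\begin{enumerate}
\item[(i)] There is $\Gamma\in L^1(\lambda)$ such that, for $\lambda$-almost every $x$, the function $G(v;x)-\Gamma(x)\norm v^2$ is concave on $\{\norm v\le r\}$ and differentiable at $0$. Moreover, $DG(0;\cdot)$ is integrable with mean zero.
\item[(ii)] For every $u\in\mathbb R^m$ and every sequence $r_n\to0$ with $\sqrt n\,r_n\to\infty$,
\[
\max_{s\in\mathcal S_n}s^{-2}\abs{(\lambda_n-\lambda)R_{su}}=o_P(1),
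\]
where $\mathcal S_n=\{2^j/\sqrt n:j=0,1,\dots\}\cap(0,r_n]$.
\end{enumerate}
If $Z_n=O_P(1)$, then $\sqrt n\,\phi(\mu_n)=-H^{-1}Z_n+o_P(1)$. In particular, $Z_n\to N_m(0,\Sigma)$ implies $\sqrt n\,\phi(\mu_n)\to N_m(0,H^{-1}\Sigma H^{-1})$ in distribution.
\end{theorem}

The proof uses a finite form of the classical convexity lemma.

\begin{lemma}\label{lem:net}
Given $\Gamma_0\in\mathbb R$ and $\varepsilon>0$, there are $\eta>0$ and a finite set $N\subset\{\norm u<2\}$ with the following property. If $w(u)-\Gamma_0\norm u^2$ is concave on $\{\norm u<2\}$ and $\abs{w-Q}\le\eta$ on $N$, then $\abs{w-Q}\le\varepsilon$ on $\{\norm u\le1\}$.
\end{lemma}

\begin{proof}
Otherwise some sequence of such functions would converge to $Q$ on a countable dense set, but not uniformly on the unit ball. This is impossible: finite concave functions on an open convex set which converge on a dense subset converge uniformly on compact subsets \citep[Theorem~10.8]{Roc}.
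\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chart}]
By consistency, choose $r_n$ as in (ii) with $P(\norm{\phi(\mu_n)}\le r_n/2)\to1$. For $s\in\mathcal S_n$, put $w_{n,s}(u)=s^{-2}\lambda_nR_{su}$. Since $\lambda R_v=F(v)-F(0)$, conditions \eqref{eq:H} and (ii) give
\[
\max_{s\in\mathcal S_n}\abs{w_{n,s}(u)-Q(u)}=o_P(1)\quad\text{for each }u.
\]
With probability tending to one, $\lambda_n\Gamma\le\Gamma_0:=\lambda\Gamma+1$. On this event, all the functions $w_{n,s}(u)-\Gamma_0\norm u^2$ are concave on $\{\norm u<2\}$ for large $n$. By Lemma~\ref{lem:net}, the convergence is uniform over $\norm u\le1$.

For $\norm v\le r_n/2$, there is $s\in\mathcal S_n$ with $\norm v\le s\le\max\{2\norm v,n^{-1/2}\}$. Hence
\[
\varepsilon_n:=\sup_{\norm v\le r_n/2}\frac{\abs{\lambda_nR_v-Q(v)}}{\norm v^2+1/n}=o_P(1).
\]
We finish as in \citet{Pol}. Let $u_n=\sqrt n\,\phi(\mu_n)$ and $u_n^*=-H^{-1}Z_n$. For $\norm u\le\sqrt n\,r_n/2$,
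\[
\abs{n\big(F_n(u/\sqrt n)-F_n(0)\big)-Q(u-u_n^*)+Q(u_n^*)}\le\varepsilon_n(1+\norm u^2).
\]
With probability tending to one, this applies at both $u_n$ and $u_n^*$. By \eqref{eq:near},
\[
Q(u_n-u_n^*)\le\varepsilon_n\big(2+2\norm{u_n-u_n^*}^2+3\norm{u_n^*}^2\big)+o_P(1).
\]
As $Q$ is positive definite and $u_n^*=O_P(1)$, we obtain $u_n-u_n^*=o_P(1)$.
\end{proof}

Theorem~\ref{thm:chart} contains Theorem~3.1 of \citet{Abu}. The integrable Hessian bound assumed there gives (i), and the uniform convergence of $D^2F_n$ in his Lemma~3.2 gives (ii) by Taylor's formula.

\subsection{CLT based on a Wasserstein mixing rate}

From now on $M$ is Riemannian and $\phi=\log_\mu$. Condition (i) is then automatic. This is known; see \citet{LB} and \citet{LH}. We include a short proof.

\begin{lemma}\label{lem:semi}
For sufficiently small $r\in(0,1]$, condition (i) holds with $\Gamma=C(1+\rho)$, and the concavity holds for every $x\in M$. For $\lambda$-almost every $x$, the vector $\log_\mu x$ is defined and $DG(0;x)=-2\log_\mu x$.
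\end{lemma}

\begin{proof}
Take $r$ so small that the closed ball of radius $3r$ about $\mu$ lies in a strongly convex open ball. If $\rho(x)\le3r$, then $G(\cdot;x)$ has uniformly bounded second derivatives.

Otherwise, fix $\norm{v_0}\le r$ and a minimal geodesic from $\exp_\mu v_0$ to $x$. Let $z$ be its point at distance $r$ from the start. The function
\[
v\mapsto\big(d(\exp_\mu v,z)+d(z,x)\big)^2
\]
is smooth near $v_0$, touches $G(\cdot;x)$ from above at $v_0$, and has Hessian at most $C(1+\rho(x))$ there. A continuous function which is touched from above at every point by a function with negative definite Hessian is concave. This proves the concavity.

In particular, the one-sided directional derivatives $G'(e;x)$ at $0$ exist. If $w$ is the initial velocity of any minimal geodesic from $\mu$ to $x$, the touching function at $v_0=0$ gives $G'(\pm e;x)\le\mp2\inpr we$. Thus $G'(e;x)+G'(-e;x)\le0$. Dominated convergence and the minimality of $\mu$ give $\lambda G'(\pm e;\cdot)\ge0$. Both integrals therefore vanish, and for almost every $x$ we have $G'(\pm e;x)=\mp2\inpr we$ for all such $w$.

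Letting $e$ run through a basis shows that $w$ is unique and that the partial derivatives at $0$ exist. For a concave function, this implies differentiability.
\end{proof}

For $0<\norm v\le r$, let $h_v(x)=(G(v;x)-G(0;x))/\norm v$. Note that $\abs{h_v}\le2\rho+1$ and $\lambda h_v\ge0$. Define
\[
\omega(t)=\sup\big\{E\abs{h_v(X)-h_v(Y)}:\ 0<\norm v\le r,\ X\sim\lambda,\ E\,d(X,Y)\le t\big\},
\]
where the law of $Y$ is arbitrary. The function $\omega$ is nondecreasing. Replacing $Y$ by $X$ with probability $1-\theta$ shows that $\omega(\theta t)\ge\theta\omega(t)$ for $0\le\theta\le1$. Hence
\begin{equation}\label{eq:sub}
\omega(s)\le(1+s/t)\,\omega(t),\qquad s\ge0,\ t>0.
\end{equation}
The next lemma shows that minimality of $\mu$ alone forces $\omega$ to decay polynomially.

\begin{lemma}\label{lem:omega}
The following hold for $0<t\le1$.
\begin{enumerate}
\item[(a)] If $M$ is Hadamard, or $\lambda$ has compact support disjoint from $\Cut(\mu)$, then $\omega(t)\le Ct$.
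\item[(b)] If $\lambda$ has compact support, then $\omega(t)\le Ct^{1/2}$.
\item[(c)] If $\lambda\rho^q<\infty$ for some $q\ge2$, then $\omega(t)\le Ct^{(q-1)/(2q-1)}$. In particular, $\omega(t)\le Ct^{1/3}$ always.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\Delta=d(x,y)$. We have $\abs{G(v;x)-G(v;y)}\le\Delta(2\rho(x)+2+\Delta)$. Together with $\abs{h_v}\le2\rho+1$, this gives
\begin{equation}\label{eq:crude}
\abs{h_v(x)-h_v(y)}\le4(1+\rho(x))\min\{1,\Delta/\norm v\}+2\Delta.
\end{equation}

(a) In the Hadamard case, put $p_\theta=\exp_\mu(\theta v)$. Then
\[
h_v(x)=-\frac2{\norm v}\int_0^1\inpr{\log_{p_\theta}x}{\dot p_\theta}\,d\theta,
\]
which is $2$-Lipschitz in $x$. In the other case, there is $\eta>0$ such that $G(v;y)$ has bounded mixed second derivatives for $\norm v\le\eta$ and $d(y,\operatorname{supp}\lambda)\le\eta$. So $\abs{h_v(x)-h_v(y)}\le C\Delta$ when $x\in\operatorname{supp}\lambda$ and $\norm v,\Delta\le\eta$. If $\norm v>\eta$ or $\Delta>\eta$, the same bound follows from \eqref{eq:crude}.

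(b), (c) Fix $s\in(0,r]$. Suppose that $\norm v\le s$, and let $e=v/\norm v$. Difference quotients of a concave function are monotone, so Lemma~\ref{lem:semi} gives
\[
h^-:=h_{se}-s\Gamma\ \le\ h_v\ \le\ -h_{-se}+2s\Gamma=:h^+.
\]
Since $\lambda h_{\pm se}\ge0$, we have $\lambda(h^+-h^-)\le3s\,\lambda\Gamma$. Also,
\[
\abs{h_v(x)-h_v(y)}\le(h^+-h^-)(x)+\abs{h^+(x)-h^+(y)}+\abs{h^-(x)-h^-(y)}.
\]
Apply \eqref{eq:crude} to $h_{\pm se}$ and use that $\Gamma$ is Lipschitz. For $X\sim\lambda$ and $E\,d(X,Y)\le t$, we obtain
\[
E\abs{h_v(X)-h_v(Y)}\le C\Big(s+t+E\big[(1+\rho(X))\min\{1,d(X,Y)/s\}\big]\Big).
\]
By \eqref{eq:crude}, this also holds when $\norm v>s$. In case (b), the last expectation is at most $Ct/s$, and we take $s=r\sqrt t$. In case (c), it is at most $C(t/s)^{1-1/q}$ by Hölder's inequality, and we take $s=rt^{(q-1)/(2q-1)}$.
\end{proof}

Bracketing by difference quotients is also used by \citet{Nak}, to bound entropy for independent data.

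\begin{theorem}\label{thm:mixing}
Let $(X_n)$ be a stationary ergodic Markov chain on a complete Riemannian manifold. Suppose that its invariant law has a finite Fréchet function with a unique minimiser $\mu$ satisfying \eqref{eq:H}, and that
\begin{equation}\label{eq:mix}
\sum_{n=1}^\infty\frac{\omega(\tau(n))}{\sqrt n}<\infty.
\end{equation}
Then the limits $\inpr v{\Sigma v}=\lim_nn^{-1}E\big[(\sum_{k=1}^n\inpr v{\log_\mu X_k})^2\big]$ exist, and
\begin{equation}\label{eq:clt}
\sqrt n\log_\mu\mu_n=\frac{2H^{-1}}{\sqrt n}\sum_{k=1}^n\log_\mu X_k+o_P(1)\longrightarrow N_m(0,4H^{-1}\Sigma H^{-1})
\end{equation}
in distribution.
\end{theorem}

\begin{proof}
An optimal coupling gives $\abs{\K^kh_v(x)-\lambda h_v}\le\omega(\W(\delta_x\K^k,\lambda))$ for almost every $x$. By \eqref{eq:sub},
\[
\norm{\K^k(h_v-\lambda h_v)}_2\le2\omega(\tau(k)).
\]
Let $\psi_v=R_v/\norm v=h_v+2\inpr{v/\norm v}{\log_\mu(\cdot)}$. By Lemma~\ref{lem:semi} and dominated convergence, $\norm{\psi_v}_2\to0$ as $v\to0$. Taking $v=se$ with $\norm e=1$ and $s\downarrow0$, we find
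\[
\norm{\K^k\inpr e{\log_\mu(\cdot)}}_2\le\omega(\tau(k)).
\]
The Maxwell--Woodroofe theorem, polarisation and the Cramér--Wold device now show that $\Sigma$ exists and that $Z_n\to N_m(0,4\Sigma)$.

It remains to verify (ii) of Theorem~\ref{thm:chart}. The two bounds above and the contractivity of $\K$ give
\[
\norm{\K^k(\psi_v-\lambda\psi_v)}_2\le\min\{\norm{\psi_v}_2,\,4\omega(\tau(k))\}.
\]
By \eqref{eq:mix} and dominated convergence for series,
\[
\varepsilon(s):=\sup_{0<\norm v\le s}\Big(\norm{\psi_v}_2+\sum_{k\ge1}\frac{\norm{\K^k(\psi_v-\lambda\psi_v)}_2}{\sqrt k}\Big)\longrightarrow0\quad\text{as }s\downarrow0.
\]
Consequently, for $u\ne0$, inequality \eqref{eq:PUW} yields
\[
\sum_{s\in\mathcal S_n}\frac{\norm{(\lambda_n-\lambda)R_{su}}_2}{s^2}\le C\norm u\,\varepsilon(r_n\norm u)\sum_{s\in\mathcal S_n}\frac1{s\sqrt n}.
\]
The last sum is at most $2$, so (ii) holds.
\end{proof}

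By Lemma~\ref{lem:omega}(a), Theorem~\ref{thm:mixing} contains Theorem~3.6 of \citet{Abu} and removes its lower curvature bound in the Hadamard case. With no geometric assumption, $\sum\tau(n)^{1/3}/\sqrt n<\infty$ is sufficient. For compactly supported laws, so is $\sum\sqrt{\tau(n)/n}<\infty$.

\subsection{Necessity of the mixing rate}

In this subsection, $M$ is closed and $\lambda$ has a density, with respect to volume, which lies between two positive constants. Let $M^\circ=M\setminus\Cut(\mu)$, and define
\[
\kappa(t)=\sup\big\{E\norm{\log_\mu X-\log_\mu Y}:\ X\sim\lambda,\ Y\sim\lambda,\ E\,d(X,Y)\le t\big\}.
\]
For $e\in T_\mu M$, define $\kappa_e$ in the same way with $\inpr e{\log_\mu(\cdot)}$ in place of $\log_\mu$. These functions are nondecreasing, and concave because couplings can be mixed. The map $e\mapsto\kappa_e(t)$ is a seminorm, and $\kappa\le\sum_i\kappa_{e_i}$ for an orthonormal basis $(e_i)$.

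Up to constant factors, $\kappa$ depends only on $(M,\mu)$. Indeed, a self-coupling of one admissible density can be multiplied by a small constant and completed on the diagonal to a self-coupling of another.

\begin{theorem}\label{thm:exact}
Let $M$ and $\lambda$ be as above, with a unique Fréchet mean $\mu$ satisfying \eqref{eq:H}. For a positive nonincreasing sequence $\alpha$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\sum_n\kappa(\alpha(n))/\sqrt n<\infty$.
\item[(b)] The central limit theorem \eqref{eq:clt} holds for every stationary ergodic Markov chain on $M$ with invariant law $\lambda$ and $\tau(n)=O(\alpha(n))$.
\item[(c)] We have $\sqrt n\,d(\mu_n,\mu)=O_P(1)$ for every stationary ergodic Markov chain on $M$ with invariant law $\lambda$ such that
\begin{equation}\label{eq:unif}
\sup_{x\in M}\W(\delta_x\K^n,\lambda)\le\alpha(n)\quad\text{for all }n\ge1.
\end{equation}
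\end{enumerate}
\end{theorem}

We need one geometric and one probabilistic lemma. The first shows that $\omega$, which involves all base points near $\mu$ and arbitrary perturbations of $\lambda$, is governed by $\kappa$.

\begin{lemma}\label{lem:compare}
We have $\omega\asymp\kappa$ on $(0,1]$, and $\kappa(t)/t\to\infty$ as $t\downarrow0$.
\end{lemma}

\begin{proof}
By the first variation formula, a point farthest from $\mu$ is joined to $\mu$ by at least two minimal geodesics. Approaching it along two of them gives $x,y\in M^\circ$ with $\norm{\log_\mu x-\log_\mu y}/d(x,y)$ arbitrarily large. Exchanging a small mass between small balls about $x$ and $y$ shows that $\liminf_{t\downarrow0}\kappa(t)/t$ is at least this ratio. This proves the second claim.

For unit $e$, we have $h_{se}\to-2\inpr e{\log_\mu(\cdot)}$ boundedly on $M^\circ$. Hence $2\kappa_e\le\omega$ and $\kappa\le m\omega/2$. For the reverse inequality, fix $t\in(0,1]$ and put $L=\kappa(t)/t\ge\kappa(1)>0$. No constant below depends on $t$.

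\emph{Step 1: duality.} The function
\[
\Phi(x,y)=\norm{\log_\mu x-\log_\mu y}-L\,d(x,y)
\]
is bounded and continuous on $M^\circ\times M^\circ$. Since $\kappa(s)\le\kappa(t)+Ls$, its integral against any self-coupling of $\lambda$ is at most $\kappa(t)$. By Kantorovich duality \citep[Theorem~5.10]{Vil}, the supremum of these integrals equals the infimum of $\lambda f_1+\lambda f_2$ over bounded continuous $f_1,f_2$ with $\Phi(x,y)\le f_1(x)+f_2(y)$. Averaging a nearly optimal pair gives $f$ with $\lambda f\le\kappa(t)$ and
\begin{equation}\label{eq:dual}
\norm{\log_\mu x-\log_\mu y}\le L\,d(x,y)+f(x)+f(y),\qquad x,y\in M^\circ.
\end{equation}
Taking $x=y$ shows that $f\ge0$. Let $f^*=f+(\mathcal M\sqrt f)^2$, where $\mathcal M$ is the Hardy--Littlewood maximal operator for the volume. As $\mathcal M$ is bounded on $L^2$, we have $\lambda f^*\le C\kappa(t)$.

\emph{Step 2: two facts about geodesics.} Embed $M$ isometrically in a Euclidean space, so that points and tangent vectors can be subtracted. Let $\gamma$ be a minimal geodesic from $p$ to $x$, with initial velocity $a$ and terminal velocity $b$. For all $q,y\in M$,
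\begin{equation}\label{eq:joint}
d^2(q,y)\le d^2(p,x)-2\inpr a{q-p}+2\inpr b{y-x}+C\big(d^2(p,q)+d^2(x,y)\big).
\end{equation}
To see this, fix $\iota\in(0,\frac12)$ with $2\iota\operatorname{diam}M$ smaller than the injectivity radius. By the triangle and Cauchy--Schwarz inequalities,
\[
d^2(q,y)\le\iota^{-1}d^2(q,\gamma(\iota))+(1-2\iota)d^2(p,x)+\iota^{-1}d^2(\gamma(1-\iota),y),
\]
with equality at $(p,x)$. Taylor expansion of the right side proves \eqref{eq:joint} in a neighbourhood of $(p,x)$ of fixed size. Enlarging $C$ covers the remaining points.

Let $p',x',a',b'$ belong to another minimal geodesic. The geodesic flow at times $\pm1$ is Lipschitz on compact sets, so
\begin{equation}\label{eq:flow}
\begin{aligned}
\norm{a-a'}&\le C\big(\norm{b-b'}+d(x,x')\big),\\
\norm{b-b'}&\le C\big(\norm{a-a'}+d(p,p')\big).
\end{aligned}
\end{equation}

\emph{Step 3: moving both endpoints.} For $y\in M^\circ$, let $b(y)$ be the terminal velocity of the minimal geodesic from $\mu$ to $y$. We claim that there is a constant $C_0\ge1$ with the following property. Let $x\in M^\circ$, and let $a,b$ be the velocities of any minimal geodesic from $p$ to $x'$. If $s>0$ and $s\ge\max\{d(x,x'),C_0d(p,\mu)\}$, then
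\begin{equation}\label{eq:star}
\norm{a-\log_\mu x}+\norm{b-b(x)}\le C\,\Xi,\qquad\Xi:=Ls+f^*(x).
\end{equation}
The left side is bounded and $s\le C\Xi$, so we may assume that $s$ is small.

Let $w$ be the orthogonal projection of $b(x)$ onto $T_{x'}M$, so that $\norm{w-b(x)}\le Cs$. Choose a unit vector $e\in T_{x'}M$ with $\inpr{b-w}e=\norm{b-w}$. The ball of radius $s/8$ about $\exp_{x'}(-se)$ lies in $B_x(3s)$ and has comparable volume. It therefore contains some $y\in M^\circ$ with $f(y)\le Cf^*(x)$. For small $s$, this point satisfies
\begin{equation}\label{eq:y}
\norm{x'-y-se}\le s/4,\qquad\norm{b(y)-w}\le C\Xi,
\end{equation}
where the second bound follows from \eqref{eq:dual} and \eqref{eq:flow}.

Apply \eqref{eq:joint} to the geodesics from $p$ to $x'$ and from $\mu$ to $y$, each at the endpoints of the other, and add. Using \eqref{eq:flow} and taking $C_0$ large, we get
\[
\inpr{b-b(y)}{x'-y}\le\inpr{a-\log_\mu y}{p-\mu}+Cs^2\le\tfrac s4\norm{b-b(y)}+Cs^2.
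\]
The first bound in \eqref{eq:y} gives $\inpr{b-b(y)}e\le\frac12\norm{b-b(y)}+Cs$. The second then gives $\norm{b-w}\le\frac12\norm{b-w}+C\Xi$. Thus $\norm{b-b(x)}\le C\Xi$, and \eqref{eq:flow} completes the proof of \eqref{eq:star}.

\emph{Step 4: the difference quotients.} We show that
\begin{equation}\label{eq:point}
\abs{h_v(x)-h_v(y)}\le C\big(L\,d(x,y)+f^*(x)\big),\qquad x\in M^\circ,\ y\in M.
\end{equation}
Along a smooth curve $(p_\theta,x_\theta)$, the function $d^2$ is Lipschitz. Wherever it is differentiable in $\theta$, \eqref{eq:joint} shows that its derivative is $-2\inpr a{\dot p_\theta}+2\inpr b{\dot x_\theta}$, for any minimal geodesic from $p_\theta$ to $x_\theta$.

Suppose that $d(x,y)\ge\norm v$, and let $p_\theta=\exp_\mu(\theta v)$. By \eqref{eq:star} with $s=C_0d(x,y)$, the initial velocities from $p_\theta$ to $x$ and to $y$ differ by at most $C(L\,d(x,y)+f^*(x))$. Integrating in $\theta$ gives \eqref{eq:point}.

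Suppose that $d(x,y)<\norm v$, and let $x_\theta$ be a minimal geodesic from $x$ to $y$. By \eqref{eq:star} with $s=C_0\norm v$, the terminal velocities at $x_\theta$ from $\exp_\mu v$ and from $\mu$ differ by at most $C(L\norm v+f^*(x))$. Integration gives
\[
\abs{h_v(x)-h_v(y)}\le C\,\frac{d(x,y)}{\norm v}\big(L\norm v+f^*(x)\big),
\]
which again implies \eqref{eq:point}.

Taking expectations in \eqref{eq:point} yields $\omega(t)\le C(Lt+\lambda f^*)\le C\kappa(t)$.
\end{proof}

The second lemma constructs the chain. Its state records a sequence of past coin tosses. Old tosses move the state only slightly, but near the cut locus these small moves change the logarithm appreciably.

\begin{lemma}\label{lem:chain}
If $\alpha$ is positive and nonincreasing and $\sum_n\kappa(\alpha(n))/\sqrt n=\infty$, then there is a stationary ergodic Markov chain on $M$ with invariant law $\lambda$ which satisfies \eqref{eq:unif} and for which $(Z_n)$ is not tight.
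\end{lemma}

\begin{proof}
We may assume $\alpha(n)\to0$. Otherwise replace it by $\min\{\alpha(n),n^{-1/2}\}$, which preserves divergence because $\kappa(t)\ge ct$ on $(0,1]$.

The vectors $e$ with $\sum\kappa_e(\alpha(n))/\sqrt n<\infty$ form a proper subspace of $T_\mu M$. By Lemma~\ref{lem:compare}, so do those with $\kappa_e(t)=O(t)$. Fix a unit vector $e$ outside both subspaces, and put $g=\inpr e{\log_\mu(\cdot)}$. Then $\lambda g=0$, and concavity gives $\kappa_e(t)/t\to\infty$ as $t\downarrow0$. Also $\kappa_e(0+)=0$, by Lemmas~\ref{lem:omega} and~\ref{lem:compare}.

\emph{Step 1: scales and couplings.} By continuity and concavity, there are $t_1=1$ and $0<t_{j+1}\le t_j/10$ such that the numbers $a_j=\kappa_e(t_j)$ satisfy $a_{j+1}=a_j/10$. Put
\[
j(k)=\min\{j:3t_j\le\alpha(k)\},\qquad I_j=\{k\ge1:j(k)=j\}.
\]
The blocks $I_j$ are consecutive finite intervals, possibly empty. If $j(k)\ge2$, then $\alpha(k)<3t_{j(k)-1}$ and so $\kappa_e(\alpha(k))\le30a_{j(k)}$. Therefore
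\[
\Theta_n:=\sum_{k=1}^n\frac{a_{j(k)}}{\sqrt k}\longrightarrow\infty.
\]

Take a symmetric self-coupling of $\lambda$ with $E\,d(X,Y)\le t_j$ and $E\abs{g(X)-g(Y)}\ge7a_j/8$. Replace $(x,y)$ by $(x,x)$ whenever $\abs{g(x)-g(y)}\le a_jd(x,y)/(8t_j)$. By symmetry, the result $\pi_j$ is still a self-coupling of $\lambda$, and
\[
\int d(x,y)\,d\pi_j\le t_j,\qquad\tfrac34a_j\le b_j:=\int\abs{g(x)-g(y)}\,d\pi_j\le a_j.
\]
For each $\eta>0$, the ratio $\abs{g(x)-g(y)}/d(x,y)$ is bounded when $d(x,\Cut(\mu))\ge\eta$ and $y\in M^\circ$. Since $a_j/t_j\to\infty$, there are $\eta_J\downarrow0$ such that, for $j>J$, almost every off-diagonal pair of $\pi_j$ has both points in
\[
E_J=\{x:d(x,\Cut(\mu))\le\eta_J\}.
\]

\emph{Step 2: a point steered by signs.} Let $z=(z_k)_{k\ge1}$ be independent uniform signs, and let $\sigma_j\in\{-1,0,1\}$ be the sign of $\sum_{k\in I_j}z_k$. Let $Y_0\sim\lambda$ be independent of $z$. Using fresh randomness, draw $Y_j'$ from the conditional law under $\pi_j$ given that the first coordinate is $Y_{j-1}$. Set
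\[
Y_j=\begin{cases}Y_j'&\text{if }\sigma_j\big(g(Y_j')-g(Y_{j-1})\big)>0,\\ Y_{j-1}&\text{otherwise.}\end{cases}
\]
Let $T_j^\sigma$ be the kernel of this step when $\sigma_j=\sigma$. The outcomes for $\sigma=1$ and $\sigma=-1$ are the two points of the pair, in some order. Hence $\lambda T_j^1+\lambda T_j^{-1}=2\lambda$, while $T_j^0$ is the identity. It follows that every $Y_j$ has law $\lambda$ and that $\lambda T_j^\sigma\le2\lambda$.

Let $\mathcal G_j$ be generated by the signs in the blocks $I_i$ with $i\ge j$. Given $\mathcal G_j$, the law of $Y_{j-1}$ is $\lambda$. For $i\ge j$, the conditional law of $(Y_{i-1},Y_i')$ is therefore at most $2^{i-j}\pi_i$, and so
\begin{equation}\label{eq:steps}
\begin{aligned}
E[d(Y_{i-1},Y_i)\mid\mathcal G_j]&\le5^{j-i}t_j,\\
E[\abs{g(Y_i)-g(Y_{i-1})}\mid\mathcal G_j]&\le5^{j-i}a_j.
\end{aligned}
\end{equation}
Thus $Y_j$ converges almost surely to some $Y\sim\lambda$, and $g(Y_j)\to g(Y)$ because $Y\in M^\circ$. The tail $z_{>n}=(z_k)_{k>n}$ is $\mathcal G_{j(n)}$-measurable. Summing \eqref{eq:steps} shows that the conditional law of $Y$ given $z_{>n}$ satisfies
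\begin{equation}\label{eq:Ymix}
\W\big(\mathcal L(Y\mid z_{>n}),\lambda\big)\le2t_{j(n)},\qquad\abs{E[g(Y)\mid z_{>n}]}\le2a_{j(n)}.
\end{equation}

Next, $E[g(Y_j)\mid\mathcal G_j]=\sigma_jb_j/2$. By \eqref{eq:steps}, the later steps change this by at most $a_j/4$. Khintchine's inequality gives
\[
E\Big[g(Y)\sum_{k\in I_j}z_k\Big]\ge\frac{a_j}8\,E\Big|\sum_{k\in I_j}z_k\Big|\ge ca_j\sqrt{\abs{I_j}}\ge\frac c2\sum_{k\in I_j}\frac{a_j}{\sqrt k}.
\]
By exchangeability, $E[g(Y)z_k]$ is constant on each block. Hence
\begin{equation}\label{eq:gain}
E[g(Y)z_k]\ge0\ \text{ for all }k,\qquad\sum_{k=1}^nE[g(Y)z_k]\ge c\,\Theta_n\ \text{ if $n$ ends a block}.
\end{equation}

\emph{Step 3: storing the signs in the point.} To obtain a Markov chain on $M$ itself, we make the signs functions of the state. For $n\ge1$, put $\varepsilon_n=\min\{t_{j(n)},a_{j(n)},2^{-n}\}$, and let $\varepsilon_0=\varepsilon_1$. In this step, diameters refer to the metric $d(x,y)+\abs{g(x)-g(y)}$ on $M^\circ$.

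Almost surely, if $Y\ne Y_J$, then both points lie in $E_J$. So $\{Y\in A\}=\{Y_J\in A\}$ almost surely whenever $A\cap E_J=\emptyset$, and $Y_J$ involves only finitely many signs. Partition $M^\circ$ according to the first $J$ with $x\notin E_J$, and then subdivide. This gives countably many Borel cells $A$, with integers $N_A\ge1$, such that:
\begin{itemize}
\item the diameter of $A$ is at most $\varepsilon_{N_A}$;
\item for each Borel set $A'\subset A$, the vector $(\mathbf 1_{\{Y\in A'\}},z_1,\dots,z_{N_A})$ is independent of $z_{>N_A}$.
\end{itemize}

We define Borel functions $\zeta_k:M^\circ\to\{\pm1\}$ on each cell, using that $\lambda$ has no atoms. At stage $N_A$, split $A$ into pieces indexed by $s\in\{\pm1\}^{N_A}$, with measures $P(Y\in A,\ (z_1,\dots,z_{N_A})=s)$. On the piece indexed by $s$, set $(\zeta_1,\dots,\zeta_{N_A})=s$. At each stage $k>N_A$, subdivide the current pieces into countably many sets of diameter at most $\varepsilon_k$. Split each of these into two pieces of equal measure, and set $\zeta_k=1$ on one and $\zeta_k=-1$ on the other.

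Let $X\sim\lambda$. Given that $X$ lies in a piece of stage $n$, the signs $\zeta_{>n}(X)$ are independent and uniform. Hence the cell of $X$ and the sequence $\zeta(X)$ have the same joint law as the cell of $Y$ and the sequence $z$.

Fix $n\ge0$. Consider the partition formed by the cells with $N_A\ge n$ and the stage-$n$ pieces of the other cells. Its members have diameter at most $\varepsilon_n$. For each member $A'$,
\[
P(X\in A',\ \zeta_{>n}(X)\in\cdot\,)=P(Y\in A',\ z_{>n}\in\cdot\,).
\]
For the cells, this was just shown. For the pieces, both sides equal $\lambda(A')$ times the law of uniform signs. Thus, for almost every sign sequence $s$, the laws
\begin{equation}\label{eq:two}
\mathcal L(X\mid\zeta_{>n}(X)=s)\quad\text{and}\quad\mathcal L(Y\mid z_{>n}=s)
\end{equation}
agree on the partition. They are therefore within $\varepsilon_n$ in $\W$, and their integrals of $g$ differ by at most $\varepsilon_n$. In particular, $c_k=E[g(X)\zeta_k(X)]$ satisfies
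\begin{equation}\label{eq:ck}
\sum_{k\ge1}\abs{c_k-E[g(Y)z_k]}\le\sum_{k\ge1}\varepsilon_{k-1}\le2.
\end{equation}

\emph{Step 4: the chain.} Let $(\xi_i)_{i\in\mathbb Z}$ be independent uniform signs. Given these, draw the $X_n$ independently, with laws
\[
\mathcal L\big(X\mid\zeta(X)=(\xi_n,\xi_{n-1},\dots)\big).
\]
This process has marginal law $\lambda$. It is stationary and ergodic, being a factor of an i.i.d.\ sequence. Almost surely $\zeta(X_n)=(\xi_n,\xi_{n-1},\dots)$, so it is a Markov chain. For $\lambda$-almost every $x$, its kernel satisfies
\[
\delta_x\K^n=\mathcal L\big(X\mid\zeta_{>n}(X)=\zeta(x)\big).
\]
By \eqref{eq:Ymix} and the comparison of the laws in \eqref{eq:two}, for almost every $x$ and all $n\ge1$,
\begin{equation}\label{eq:Kmix}
\W(\delta_x\K^n,\lambda)\le3t_{j(n)}\le\alpha(n),\qquad\abs{\K^ng(x)}\le3a_{j(n)}.
\end{equation}
Let $M_0$ be a Borel set of full measure on which this holds, and put $M_{i+1}=\{x\in M_i:\K(x,M_i)=1\}$. The set $\bigcap_iM_i$ is absorbing and has full measure. Redefine $\K(x,\cdot)=\lambda$ outside it. The stationary chain is unchanged, and \eqref{eq:unif} now holds.

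\emph{Step 5: failure of tightness.} Let $n$ end a block, and put $U_n=\sum_{i=1-n}^n\xi_i$. The expectation $E[g(X_l)\xi_i]$ equals $c_{l+1-i}$ for $i\le l$ and vanishes for $i>l$. By \eqref{eq:gain} and \eqref{eq:ck},
\[
E[S_n(g)U_n]=\sum_{l=1}^n\sum_{k=1}^{l+n}c_k\ge n(c\,\Theta_n-2).
\]
By \eqref{eq:PUW} and \eqref{eq:Kmix}, $\norm{S_n(g)}_2\le C\sqrt n(1+\Theta_n)$. Also $\norm{U_n}_4\le C\sqrt n$. For any $K>0$, Hölder's inequality therefore gives
\[
E[S_n(g)U_n]\le\sqrt2Kn+Cn(1+\Theta_n)\,P\big(\abs{S_n(g)}>K\sqrt n\big)^{1/4}.
\]
Since $\Theta_n\to\infty$, the quantity $\limsup_nP(\abs{S_n(g)}>K\sqrt n)$ is bounded below by a positive constant independent of $K$. Finally, $\inpr e{Z_n}=-2S_n(g)/\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Statement (a) implies (b) by Lemma~\ref{lem:compare}, \eqref{eq:sub} and Theorem~\ref{thm:mixing}. Clearly (b) implies (c). By Lemma~\ref{lem:chain}, it remains to show that $\sqrt n\,d(\mu_n,\mu)=O_P(1)$ forces $Z_n=O_P(1)$.

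Let $\Gamma_0=\max\Gamma$ and $V_n(u)=\Gamma_0\norm u^2-n\lambda_nR_{u/\sqrt n}$ for $\norm u\le r\sqrt n$. By Lemma~\ref{lem:semi}, $V_n$ is convex and nonnegative. Since $\lambda R_v\ge0$, we have $E\,V_n(u)\le\Gamma_0\norm u^2$. The maximum of $V_n$ on a fixed cube is attained at a vertex, so it is $O_P(1)$. If $u_n=\sqrt n\log_\mu\mu_n$ is $O_P(1)$, it follows that $V_n(u_n)=O_P(1)$. Now
\[
n\big(F_n(u/\sqrt n)-F_n(0)\big)=\inpr{Z_n}u+\Gamma_0\norm u^2-V_n(u).
\]
By the ergodic theorem, $u=-Z_n/(2\Gamma_0)$ is in the domain with probability tending to one. Comparing it with $u_n$ in \eqref{eq:near} gives
\[
\frac{\norm{Z_n}^2}{4\Gamma_0}\le\norm{Z_n}\,\norm{u_n}+V_n(u_n)+o_P(1).
\]
Hence $Z_n=O_P(1)$.
\end{proof}

We now make the criterion explicit on the standard sample spaces.

\begin{corollary}\label{cor:examples}
In each of the following cases, $\kappa(t)\asymp t^{k/(k+1)}$ on $(0,1]$.
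\begin{enumerate}
\item[(a)] Some point is joined to $\mu$ by exactly two minimal geodesics and is conjugate to $\mu$ along neither. Here $k=1$. This covers flat tori, real projective spaces and $SO(3)$ with its bi-invariant metric.
\item[(b)] $M$ is a round sphere $\mathbb S^m$, with $k=m$, or a complex or quaternionic projective space with its standard metric, with $k=2$ or $k=4$ respectively.
\end{enumerate}
The statements of Theorem~\ref{thm:exact} then hold if and only if
\[
\sum_{n=1}^\infty\frac{\alpha(n)^{k/(k+1)}}{\sqrt n}<\infty.
\]
For $\alpha(n)=n^{-\beta}$, this means $\beta>\frac12+\frac1{2k}$.
\end{corollary}

\begin{proof}
(a) The upper bound follows from Lemmas~\ref{lem:omega}(b) and~\ref{lem:compare}. Near the given point, the two geodesics determine smooth local inverses $\ell_1,\ell_2$ of $\exp_\mu$, whose images are a positive distance apart. By compactness, $\log_\mu x$ is the shorter of $\ell_1(x)$ and $\ell_2(x)$ for nearby $x\in M^\circ$.

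The function $\norm{\ell_1}-\norm{\ell_2}$ has nonzero gradient, because the terminal directions differ. Use it as the first coordinate of a chart, and reflect a layer of width $\varepsilon$ across its zero set. As the density of $\lambda$ in the chart is bounded below, we can exchange a mass of order $\varepsilon$ in this way while preserving $\lambda$. Each exchanged point moves by at most $C\varepsilon$, and its logarithm changes by at least $c$. Thus $\kappa(C\varepsilon^2)\ge c\varepsilon$.

(b) To compute the order of $\kappa$, we may use the normalised volume. Let $\chi(x)=d(x,\Cut(\mu))=\operatorname{diam}M-\rho(x)$. The cut locus is a submanifold of codimension $k$, so $\{\chi<\varepsilon\}$ has volume of order $\varepsilon^k$. The explicit Jacobi fields of these spaces give $\norm{D\log_\mu|_x}\le C/\chi(x)$. Considering separately $d(x,y)\le\chi(x)/2$ and its complement, we obtain
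\[
\norm{\log_\mu x-\log_\mu y}\le C\min\{1,d(x,y)/\chi(x)\}.
\]
Hence $\kappa(t)\le C(\varepsilon^k+t/\varepsilon)$, and we take $\varepsilon=t^{1/(k+1)}$.

For the lower bound, apply the geodesic symmetry $x\mapsto\exp_\mu(-\log_\mu x)$ on $\{\chi<\varepsilon\}$ and the identity elsewhere. This map preserves volume. All geodesics are closed of length $2\operatorname{diam}M$, so points of $\{\chi<\varepsilon\}$ move by at most $2\varepsilon$, while their logarithms change sign. Thus $\kappa(C\varepsilon^{k+1})\ge c\varepsilon^k$.
\end{proof}

\begin{remark}
Laws satisfying the hypotheses of Theorem~\ref{thm:exact} exist on all the named spaces. One can mix the uniform law, whose Fréchet function is constant, with the uniform law on a small ball about $\mu$.
\end{remark}

\begin{remark}
In the setting of Theorem~\ref{thm:exact}, the condition $\sum\alpha(n)/\sqrt n<\infty$ is never sufficient. By Lemma~\ref{lem:compare}, we can choose $s_j\downarrow0$ and integers $n_j\ge4n_{j-1}$ with $\kappa(s_j)\ge2^js_j$ and $s_j\sqrt{n_j}\asymp2^{-j}$. Set $\alpha(n)=s_j$ for $n_{j-1}<n\le n_j$, where $n_0=0$. Then $\sum\alpha(n)/\sqrt n$ converges, whereas $\sum\kappa(\alpha(n))/\sqrt n$ diverges.
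\end{remark}

\section{Application to Random Dynamical Systems}

Let $S$ be a closed subset of a complete Riemannian manifold $M$. Consider the recursion
\[
X_{n+1}=\Psi_{\xi_{n+1}}(X_n),
\]
where the $\xi_n$ are i.i.d.\ and independent of $X_0$, and $(\xi,x)\mapsto\Psi_\xi(x)\in S$ is measurable. Assume that
\[
q=E[\operatorname{Lip}(\Psi_\xi)]<1,\qquad E\,d(\Psi_\xi(x_0),x_0)<\infty\quad\text{for some }x_0\in S.
\]
Then there is a unique invariant law $\lambda$, it is ergodic, and $\W(\delta_x\K^n,\lambda)\le q^n\W(\delta_x,\lambda)$ for $x\in S$ \citep[Lemma~4.3]{Abu}. The next result removes the curvature bounds, the small ball and the stationary start from Theorem~4.4 of that paper.

\begin{theorem}
Suppose that $\lambda$ has a finite Fréchet function with a unique minimiser $\mu$ satisfying \eqref{eq:H}. Then, for every initial law on $S$,
\[
\sqrt n\log_\mu\mu_n\longrightarrow N_m(0,4H^{-1}\Sigma H^{-1})
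\]
in distribution, where $\Sigma$ is the operator of Theorem~\ref{thm:mixing} for the stationary chain.
\end{theorem}

\begin{proof}
Since $\W(\delta_x,\lambda)\le\rho(x)+\lambda\rho$, we have $\tau(n)\le Cq^n$. By Lemma~\ref{lem:omega}(c), Theorem~\ref{thm:mixing} applies to the stationary chain $(X_n)$.

Let $(X_n')$ have the given initial law and be driven by the same maps. Denote its empirical Fréchet function and sample mean by $\mathcal F_n'$ and $\mu_n'$. The distances $d_k=d(X_k,X_k')$ satisfy $E[d_k\mid X_0,X_0']\le q^kd_0$, so $\sum_kkd_k<\infty$ almost surely. The ergodic theorem gives $\rho(X_k)=O(k)$ almost surely, and
\[
\abs{d^2(p,X_k')-d^2(p,X_k)}\le d_k\big(2\rho(p)+2\rho(X_k)+d_k\big).
\]
Therefore, almost surely, $\Delta_n=n(\mathcal F_n'-\mathcal F_n)$ converges locally uniformly to a continuous function. The consistency argument of Section~2 then gives $\mu_n'\to\mu$ in probability. If $\mu_n$ is a sample mean of the stationary chain, we obtain
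\[
n\big(\mathcal F_n(\mu_n')-\mathcal F_n(\mu_n)\big)\le\Delta_n(\mu_n)-\Delta_n(\mu_n')+o_P(1)=o_P(1).
\]
So $\mu_n'$ satisfies \eqref{eq:near} for the stationary chain, and Theorem~\ref{thm:mixing} applies to it.
\end{proof}

\section{Conclusions and further directions}

Under a suitable Wasserstein mixing rate, the sample Fréchet mean of a Markov chain is asymptotically normal on every complete Riemannian manifold, provided that the Fréchet function is finite and the mean is unique and nondegenerate. On closed manifolds with densities bounded above and below, the admissible rates are exactly those with $\sum\kappa(\alpha(n))/\sqrt n<\infty$. This criterion depends only on the manifold and the position of the mean.

Necessity is proved only in that setting. In particular, we do not know whether the exponent $1/3$ in Lemma~\ref{lem:omega}(c) gives the best universal rate on noncompact manifolds. The kernels built in Lemma~\ref{lem:chain} are only Borel measurable, and it would be of interest to determine the threshold for reversible or Feller chains.

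\end{document}
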